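# AN APPROXIMATION SCHEME FOR RESTLESS BANDIT PROBLEMS OF MACHINE MAINTENANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glazebrook, Ruiz-Hernandez and Kirkbride (2006) proved that restless bandits which are reset by the active action are indexable, and found Whittle's heuristic nearly optimal on small maintenance problems. We ask how close to optimality one can come in general. For *ageing* machines, a class which contains their finite monotone models, we construct a policy earning a fraction $1-\varepsilon$ of the optimal reward, in polynomial time for each fixed $\varepsilon$. The machines may all be different, and the number of repairmen, the initial state and the discount factor are unrestricted. No mixing or attractor condition is required. For a fixed discount factor the ageing hypothesis can also be dropped. We further show that the index heuristic cannot match this guarantee: for ageing machines which never recover unaided, its worst-case performance ratio is exactly $1-1/e$, for every number of repairmen.

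*Keywords:* Approximation scheme; Gittins index; machine maintenance; restless bandit; Whittle index

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B25; 68W25

## 1. Introduction

Gittins (1979) showed that an index policy optimally shares a server among projects which stand still when not served. For projects which keep moving, Whittle (1988) proposed an index heuristic, and Papadimitriou and Tsitsiklis (1999) proved exact optimisation to be PSPACE-hard. A basic application is machine maintenance, in which $M$ repairmen look after $N$ randomly deteriorating machines. Glazebrook, Ruiz-Hernandez and Kirkbride (2006), henceforth GRK, proved that every such machine is indexable. On 8000 problems with four machines they found the heuristic within 1.75% of optimal. The aim of this line of work is a policy which is both computable and nearly optimal, and indexability alone does not supply one.

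Existing guarantees are of three kinds.

- *Asymptotic results* let $M$ and $N$ grow in proportion. Examples are Weber and Weiss (1990), Zhang and Frazier (2022), Hong *et al.* (2023) and Narasimha and Gast (2025). They do not cover a small repair crew.
- *Constant factors* are known for related average-reward models. Guha *et al.* (2010) obtained the factor $1/2$ for machine replenishment with random repair times, following work of Munagala and Shi (2008) on a special case. For deterministic arms, $1-1/e$ was obtained by Basu *et al.* (2019) and Papadigenopoulos *et al.* (2022).
- *Approximation schemes* are known for deterministic models. The closest is that of Kleinberg and Immorlica (2018), for one server, average reward, and payoffs concave in the time since the last service. Exact optimisation is NP-hard even there (Kleinberg and Mishra (2026)).

Our main result, Theorem 1, is an approximation scheme for the stochastic problem. Its benchmark is the optimal adaptive policy, which observes every machine at every epoch. Theorem 2 determines what the index heuristic loses against the same benchmark.

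Several ingredients have precedents. Separating frequently served from rarely served items is central in Kenyon *et al.* (2000) and Kleinberg and Immorlica (2018). Steering real arms by simulated ones appears in Hong *et al.* (2023), and random offsets in Papadigenopoulos *et al.* (2022). The additional steps needed here are a reduction which bounds the total demand for repairs, a regeneration lemma for the frequently repaired machines, and a linear program whose size does not grow with the horizon.

Section 2 describes the model and states the results. Section 3 contains two reductions, and Section 4 constructs the scheme. Section 5 analyses the index heuristic.

## 2. Maintenance problems and ageing

A *maintenance problem* is specified as follows.

(i) Machine $i$, $1\le i\le N$, has a finite state space $\Omega_i$ with pristine state $0$, a Markov law $P_i$, an output rate $r_i:\Omega_i\to[0,\infty)$, a repair cost $D_i\ge0$ and an initial state $x_i$.

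(ii) At each time $t\in\mathbb N$ at most $M$ machines are repaired. A repaired machine is charged $D_i$ and moves at once to state $0$.

(iii) Each machine then earns the output of its current state and makes an independent transition under $P_i$.

(iv) Rewards are discounted by $\beta\in(0,1)$. The optimal expected total reward is $V^*$.

We write $H=(1-\beta)^{-1}$ and let $n\ge2$ bound every $|\Omega_i|$. In algorithmic statements all data, including $\beta$, are rationals written in binary.

**Remark 1.** This is Model 1 of GRK, with idling allowed, in reward form. Given their running costs $C(x)$ and intervention costs $D(x)\ge 0$, put $c=C-D+\beta PD$, $r=\max c-c$, and take $D(0)$ as the repair cost. By telescoping, a machine's expected cost under any policy equals $D(x_i)+H\max c$ minus its expected reward.

Consider one machine, drop the subscript, and let $\mathrm E_x$ refer to passive evolution from $x$. Stopping times may use any extra information which does not anticipate the trajectory. Define

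$$G(x)=\sup_{\tau\ge1}\frac{\mathrm E_x\sum_{t<\tau}\beta^tr(X(t))}{\mathrm E_x\sum_{t<\tau}\beta^t},\qquad \varphi(x,u)=\sup_{\tau\ge0}\mathrm E_x\sum_{t<\tau}\beta^t\{r(X(t))-u\},$$

$$\tau_u=\min\{t\ge0:G(X(t))<u\},\qquad T(x,u)=\mathrm E_x\sum_{t<\tau_u}\beta^t .$$

Thus $G$ is GRK's Gittins index for passivity, expressed as a reward rate, and $\varphi(x,0)$ is the value of never repairing.

We use a standard fact of index theory (Whittle (1980)): $\varphi=\max\{0,\,r-u+\beta P\varphi\}$, where the first term is maximal if and only if $G(x)\le u$, and the second if and only if $G(x)\ge u$. Hence $\tau_u$ attains $\varphi(x,u)$, and convexity in $u$ gives

$$\varphi(x,u)=\int_u^\infty T(x,v)\,dv. \tag{1}$$

Directly from the definition of $T$,

$$T(x,u)-\beta PT(x,u)\le1,\quad\text{with equality if }G(x)\ge u. \tag{2}$$

For a charge $\lambda\ge0$ per repair, let
$$g(\lambda)=\min\{u\ge0:\varphi(0,u)\le D+\lambda\}.$$
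Then every stopping time satisfies

$$\mathrm E_0\sum_{t<\tau}\beta^tr(X(t))-D\le\lambda+g(\lambda)\,\mathrm E_0\sum_{t<\tau}\beta^t. \tag{3}$$

If $g(\lambda)>0$, equality holds for $\tau_{g(\lambda)}$, which is at least $1$. Define the *load* by $\rho(\lambda)=1/T(0,g(\lambda))$ in this case, and by $\rho(\lambda)=0$ otherwise. The load is a nonincreasing, right-continuous step function with values in $[0,1]$, and it vanishes for large $\lambda$. All these quantities are computable in polynomial time.

**Definition 1.** A machine is *ageing* if $T(x,u)\le T(0,u)$ for all $x$ and all $u>0$.

In words, a pristine machine takes the longest to fall below any given index level.

**Lemma 1.** *A machine is ageing in each of the following cases.*

(a) *The states are $0,1,\dots,m$, upward jumps have size one, and $G$ is nonincreasing. This includes the finite monotone models of GRK, with or without breakdowns.*

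(b) *The states are partially ordered with least element $0$, $r$ is nonincreasing, and $P$ preserves nonincreasing functions.*

*Proof.* In (a), the set $\{G<u\}$ is a final segment of the states. A path from $0$ must visit every state outside this set before entering it, and the strong Markov property gives the claim. In (b), value iteration shows that $\varphi(\cdot,u)$, and hence $G$, is nonincreasing. Iterating $T=1(G\ge u)(1+\beta PT)$ shows the same for $T(\cdot,u)$. ∎

**Theorem 1.** (Approximation scheme.) *There is a function $f$ with the following property. For every $\varepsilon>0$ and every maintenance problem with ageing machines, one can construct a randomised policy with expected reward at least $(1-\varepsilon)V^*$. The construction and each decision take time $n^{f(\varepsilon)}$ times a polynomial in the input size.*

*For arbitrary machines the same holds with $f(\varepsilon)$ replaced by $O(\varepsilon^{-6}H)$.*

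An ageing machine has $G(x)\le G(0)$, and the formula for its Whittle index in Theorem 2(b) of GRK becomes
$$W(x)=\varphi(0,G(x))-D.$$
The *index heuristic* repairs the machines with the largest positive indices, up to $M$ of them, breaking ties by any fixed rule. We say that a machine *never recovers* if $P(x,y)>0$ implies $r(y)\le r(x)$. The machines in GRK's maintenance experiments are ageing and never recover.

**Theorem 2.** (Worst case of the index heuristic.) *If all machines are ageing and never recover, the index heuristic earns at least $(1-1/e)V^*$. For each $M$ this constant is best possible.*

## 3. Cycles and two reductions

Nothing in this section requires ageing. We take $1/\varepsilon$ to be an integer and prove a guarantee of $1-O(\varepsilon)$, which suffices.

### 3.1. Cycles and shadowing

Each repair opens a *cycle*, a passive trajectory from $0$ which is independent of the past. The cycle ends at the next repair, or earlier if we *close* it and disregard further output. Since $r\ge0$, closing a cycle can only understate the reward. A cycle opened at time $s$, with length $\tau$, has *worth*

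$$y=\mathrm E\Big[\sum_{t<\tau}\beta^tr(X(s+t))\,\Big|\,\text{history up to the repair}\Big]-D .$$

If no cycle is closed early, a machine's reward is the output of its *initial segment*, before the first repair, plus $\mathrm E\sum\beta^sy$. Cycles of one machine do not overlap. So by (3), for any stopping time $S$,

$$\mathrm E\sum_{\text{cycles with }s\ge S}\beta^sy^+\le g(0)\,H\,\mathrm E\beta^S. \tag{4}$$

We shall often *shadow* a policy by simulating it and treating each simulated cycle in one of two ways.

- If the cycle is *declined*, its trajectory is generated from private random numbers.
- If it is *accepted*, the real machine is repaired at a real time $s'$, no later than the moment at which the simulation opens the cycle. The ensuing trajectory is passed to the simulation, possibly with a lag. The machine is not repaired again before $s'+\tau$.

In both cases the simulation receives a fresh trajectory, so its law is unaffected. Acceptance and $s'$ will always be determined by the simulated history up to the opening, together with randomness independent of the simulation. Conditioning on these shows that the accepted cycles earn at least $\mathrm E\sum\beta^{s'}y$. Unless stated otherwise, initial segments are read from the real machines, and their output is retained.

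### 3.2. Bounding the number of repairmen

**Lemma 2.** *At the cost of a factor $(1-\varepsilon)^3$, we may assume that $M\le\varepsilon^{-4}$.*

*Proof.* Suppose that $M>\varepsilon^{-4}$ and put $M_0=\varepsilon^{-3}$. Form $\lfloor M/M_0\rfloor$ teams of $M_0$ repairmen. Assign the machines independently, each joining any given team with probability $(1-\varepsilon)M_0/M$. A machine is then assigned with probability at least $(1-\varepsilon)^2$. Unassigned machines are never repaired.

Each team could shadow an optimal policy for the whole problem, simulating all the other machines. Let it accept its own cycles of positive worth whenever at most $M_0$ of its machines are due for repair in that period. Given the simulation, and given that a particular repair belongs to the team, the number of its other repairs in the period is binomial with mean at most $(1-\varepsilon)M_0$. By Chebyshev's inequality this number reaches $M_0$ with probability at most $\varepsilon$.

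Hence the teams' optimal values, together with the output of the unassigned machines, have expected sum at least $(1-\varepsilon)^3V^*$. We may therefore draw the assignment and solve each team's problem separately. ∎

### 3.3. Bounding the total load

Put $K=2M/\varepsilon^2$, and let $\lambda_0$ be the least $\lambda\ge0$ with $\sum_i\rho_i(\lambda)\le K$. Consider the problem with repair costs $D_i+\lambda_0$, and call its optimal value $V'$. Clearly $V^*\le V'+\lambda_0MH$. The next lemma shows that this bound is nearly attained.

**Lemma 3.** *A policy $\pi'$ earning at least $(1-\varepsilon)V'$ under the raised costs can be converted into one earning at least $(1-2\varepsilon)V^*$ under the original costs.*

*Proof.* Assume that $\lambda_0>0$, and write $\rho_i^-=\rho_i(\lambda_0-)$, so that $\sum_i\rho_i^->K$. Let $\lambda\uparrow\lambda_0$ in the equality case of (3). Each machine with $\rho_i^->0$ then has a rule for closing cycles which gives worth at least $\lambda_0$ and expected discounted length $1/\rho_i^-$.

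Since $\rho_i^-\le1$, we can form $1/\varepsilon$ disjoint groups of machines, each of total load at least $M/\varepsilon$. Choose one group $F$ uniformly at random, and let $\rho_F$ be its load. Follow $\pi'$ outside $F$, simulating the machines of $F$ entirely. Any set of machines contributes at most $V'$ to the value of $\pi'$, so this sacrifices at most $\varepsilon V'$ on average. Each repair actually made also recovers the surcharge $\lambda_0$.

In each period, offer the unused repairmen in turn to machines of $F$, choosing $i$ with probability $\rho_i^-/\rho_F$. If $i$ has no open cycle, open one of the above type. Otherwise the offer is wasted. The expected discounted time for which $i$ has an open cycle is at most
$$MH\cdot\frac{\rho_i^-}{\rho_F}\cdot\frac1{\rho_i^-}\le\varepsilon H .$$
So the expected discounted number of wasted offers is at most $\varepsilon MH$. The total reward is at least $(1-2\varepsilon)V'+(1-\varepsilon)\lambda_0MH$. ∎

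From now on we work with the raised costs and write $g_i=g_i(0)$ and $T_i=T_i(0,g_i)$. By (4), machines with $g_i=0$ need never be repaired, and we set them aside. We have reached a problem with

$$M\le\varepsilon^{-4},\qquad g_i>0,\qquad\sum_i1/T_i\le K. \tag{5}$$

As $T_i\le H$, it has at most $KH$ machines. Solving it exactly by linear programming proves the last assertion of Theorem 1.

Put $\Gamma=\sum_ig_i$. We shall need the bound

$$V^*\ge\Gamma H/(4K). \tag{6}$$

To prove it, offer one repairman in each period to machine $i$ with probability $1/(2KT_i)$. If $i$ has no open cycle, open one of length $\tau_{g_i}$, which has worth $g_iT_i$. Machine $i$ is occupied for expected discounted time at most $H/2$. It therefore opens at least $H/(4KT_i)$ discounted cycles, and (6) follows.

## 4. The approximation scheme

By (6), a sufficiently small additive error relative to $\Gamma H$ is enough. We operate a bounded number of machines jointly, in short independent rounds. The other machines follow individual plans and use the remaining capacity.

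### 4.1. Core and light machines

Let $\eta$ be small, with $1/\eta$ an integer. Constants implied by $O(\cdot)$ are absolute. Put $\zeta=\eta^6$ and $J=\eta^{-7}$. Given an integer $\Lambda\ge1$, define

$$k=K\Lambda,\qquad b=2k\Lambda/\eta,\qquad \ell_m=(k+1)(b+1)\eta^{-1-2m}\quad(0\le m<1/\eta),$$

$$L=\eta^{-3}\max_m\ell_m,\qquad\delta=\eta^3/L,\qquad\Lambda'=\big\lceil(1+\zeta)^J/(\eta\zeta\delta)\big\rceil .$$

Start from $\Lambda=1$ and apply the map $\Lambda\mapsto\Lambda'$ a total of $1/\eta$ times. One of the resulting disjoint intervals $(\Lambda,\Lambda']$ satisfies

$$\sum_{i:\,\Lambda<T_i\le\Lambda'}g_i\le\eta\Gamma. \tag{7}$$

Fix this interval. Call machine $i$ *core* if $T_i\le\Lambda$, *light* if $T_i>\Lambda'$, and *intermediate* otherwise. By (5) there are at most $k$ core machines.

The intervals $(\eta\ell_m,\ell_m/\eta)$ are also disjoint. So we can fix $\ell$ among the $\ell_m$ such that

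$$\sum_{i\text{ core}}\operatorname{Leb}\{u\in(0,g_i]:\eta\ell<T_i(0,u)<\ell/\eta\}\le\eta\Gamma. \tag{8}$$

All these parameters are bounded in terms of $\varepsilon$ and $\eta$. If $H$ is below any given bound of that kind, the exact solution of Section 3.3 is fast enough. **We therefore assume that $H$ is sufficiently large in terms of $\varepsilon$ and $\eta$.** In particular, $L\le\eta^2H$ and $\beta^\ell\ge1-\eta$.

### 4.2. Rounds for the core

For a core machine put $h=\varphi(\cdot,g)$ and $a=r+\beta Ph-h$. Then $h(0)=D$, $h$ vanishes on $\{G<g\}$, and the optimality equation for $\varphi$ gives $0\le a\le g$. By (1), $\varphi(\cdot,0)-h=\int_0^gT(\cdot,u)\,du$. Hence, along a passive trajectory stopped at $\sigma$,

$$\begin{aligned}\mathrm E_x\Big[\sum_{s<\sigma}\beta^sr(X(s))+\beta^\sigma h(X(\sigma))\Big]-h(x)&=\mathrm E_x\sum_{s<\sigma}\beta^sa(X(s))\\&=\int_0^g\big\{T(x,u)-\mathrm E_x\beta^\sigma T(X(\sigma),u)\big\}\,du.\end{aligned} \tag{9}$$

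Ageing and Markov's inequality give, for every state $x$,

$$\mathrm P_x(\tau_g\ge b)\le\frac{T(0,g)}{\sum_{s<b}\beta^s}\le\frac{2\Lambda}{b}=\frac\eta k. \tag{10}$$

A *round* has $\ell$ periods. A *round plan* operates the core during the first $\ell-b$ of them, with at most $M$ repairs per period. It ignores each machine's state and output until that machine's first repair in the round. At time $\ell-b$, each machine which has been repaired is credited with $h_i$ of its current state.

Let $\ell\Phi(c)$ be the largest expected discounted value of a randomised round plan making at most $\ell c$ repairs on average. The function $\Phi$ is concave, and (9) gives $0\le\Phi\le\Gamma$.

The next lemma shows that a round, although it starts afresh, can imitate any window of any policy.

**Lemma 4.** (Regeneration.) *Fix a policy for the whole problem and a time $t$. Let $\ell c$ be the expected number of core repairs in $[t,t+\ell)$. Let $R$ be the core's expected net reward in this window, discounted to time $t$, plus*
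$$\sum_{i\text{ core}}\mathrm E\big[\beta^\ell h_i(X_i(t+\ell))-h_i(X_i(t))\big],$$
*where states are taken before repairs. Then $R\le\ell\Phi(c+\eta)+O(\eta)\ell\Gamma$.*

*Proof.* Each period contributes at most $\Gamma$ to $R$, since $a_i\le g_i$, $h_i\ge0$ and $h_i(0)=D_i$. We may therefore shorten the window to $(1-\eta)\ell$ periods at a cost of $\eta\ell\Gamma$.

Let $\sigma_i$ be the number of periods of the shortened window before the first repair of $i$, and put $S_i=\mathrm E\sum_{s<\sigma_i}\beta^s\le\ell$. Then

$$R\le\sum_i\mathrm E\sum_{s<\sigma_i}\beta^sa_i(X_i(t+s))+\mathrm E\sum\beta^sy+\eta\ell\Gamma. \tag{11}$$

The second sum is over core cycles opened in the shortened window, and those still open at its end are credited with $h_i$. By (9), $\mathrm E\sum\beta^sy^+\le\ell\Gamma$.

Let $w_i$ be the largest $u\in(0,g_i]$ with $T_i(0,u)\ge\ell/\eta$, or $0$ if there is none. By (9), (2), ageing and (8), the first sum in (11) is at most

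$$\sum_i\int_0^{g_i}\min\{T_i(0,u),S_i\}\,du\le\sum_iw_iS_i+2\eta\ell\Gamma. \tag{12}$$

We now build a round plan. First repair each core machine once, opening its *holding cycle*. Then shadow the given policy over the shortened window. Its history up to $t$, the machines outside the core, and each core machine's trajectory before $\sigma_i$ are simulated privately.

Just before the first simulated repair of machine $i$, suspend the simulation for $b$ periods. Close the holding cycle of $i$ as soon as it visits $\{G_i<g_i\}$ during this suspension. If it makes no such visit, declare a *failure*. Accept every simulated core cycle of positive worth, unless a failure has occurred.

The plan finishes within $k+kb+(1-\eta)\ell\le\ell-b$ periods and makes at most $\ell(c+\eta)$ repairs on average. Suspensions only widen the gaps between repairs, so the shadowing is valid. A cycle still open when the simulation ends runs on until time $\ell-b$. As $a_i\ge0$, this does not reduce its credited worth.

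The holding trajectories are independent of the simulation. So, given the simulation, a failure has probability at most $\eta$ by (10). Since no cycle is delayed by more than $\ell$, the accepted cycles earn at least $(1-\eta)^2\,\mathrm E\sum\beta^sy^+$.

It remains to compare the holding cycles with (12). The holding cycle of $i$ lasts at least $\sigma_i$ periods, and it either ends where $h_i=0$ or is credited with $h_i$. Its worth is thus its expected discounted sum of $a_i$, which is nonnegative.

Suppose that $w=w_i>0$. This worth is at least the value of (9) with $x=0$ and $\sigma=\sigma_i\wedge\tau_w$. For $u>w$, the integrand in (9) is nonnegative by ageing. For $u\le w$, it equals $\mathrm E\sum_{s<\sigma_i\wedge\tau_w}\beta^s$ by (2), which by independence is at least $S_i\,\mathrm P_0(\tau_w\ge\ell)$. Ageing also gives

$$T_i(0,w)\le\ell+\mathrm P_0(\tau_w\ge\ell)\,T_i(0,w),$$

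so $\mathrm P_0(\tau_w\ge\ell)\ge1-\eta$. Allowing for discounting, the holding cycles earn at least $(1-\eta)^2\sum_iw_iS_i$. Comparison with (11) and (12) proves the lemma. ∎

### 4.3. A linear program

The horizon $H$ may be exponential in the input size, so we measure time with a random clock. The clock starts in phase $0$ and advances with probability $(1-\beta)/(\beta\zeta)$ in each period, until it reaches phase $J$.

Let $\theta_j$ be the entry time of phase $j$. Then $\mathrm E\beta^{\theta_j}=(1+\zeta)^{-j}$, and in particular $\mathrm E\beta^{\theta_J}\le\eta$. For $j<J$ put $t_j=j\zeta H$ and $p_j(t)=\beta^t\,\mathrm P(\text{phase }j\text{ at time }t)$. Then

$$\omega_j:=\sum_tp_j(t)=\zeta H(1+\zeta)^{-j-1}=(1+O(\eta))\,\zeta H\beta^{t_j}. \tag{13}$$

Moreover, $|\mathrm E\theta_j-j\zeta H|\le1/\eta$ and $\operatorname{Var}\theta_J\le J\zeta^2H^2=\eta^5H^2$. By Kolmogorov's inequality, with probability at least $1-4\eta$,

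$$|t-t_j|\le\eta^2H\quad\text{whenever time }t\text{ lies in a phase }j<J. \tag{14}$$

A *plan* for a light machine is a policy which observes the machine and a private clock, and makes no repairs in phase $J$. Let $v_i$ be its value, and $z_{ij}$ its expected discounted number of repairs in phase $j$. Choose plans and numbers $c_j\ge0$ to solve

$$\begin{aligned}Z=\max\ &\sum_{i\text{ light}}v_i+\sum_{j<J}\omega_j\Phi(c_j)\\ \text{subject to }\ &\sum_iz_{ij}+\omega_jc_j\le(1+3\eta)M\omega_j\quad(j<J),\\&\sum_jz_{ij}\le\delta H\quad(i\text{ light}).\end{aligned} \tag{15}$$

In a finite Markov decision process, the expected state–action frequencies of all policies form the polytope given by the flow equations. Each point is realised by a randomised policy read off from it, which is stationary under discounting and Markov over a finite horizon (see Altman (1999)). Thus (15) is a linear program. It has $O(nJ)$ variables per light machine and at most $\ell(2n+2)^k$ variables for each $\Phi(c_j)$.

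Write $B=\sum_{i\text{ core}}h_i(x_i)+\sum_{i\text{ intermediate}}\varphi_i(x_i,0)$.

**Lemma 5.** $V^*\le B+Z+O(\eta)\Gamma H$.

*Proof.* Run an optimal policy alongside an independent clock. By (4) and (7), the intermediate machines earn at most $\eta\Gamma H$ more than their share of $B$.

*Light machines.* Give each light machine its marginal behaviour under this policy. At most $M/\delta$ of them make more than $\delta H$ discounted repairs. For those, substitute the rule of repairing exactly when $G_i<g_i$. By (3) this rule has the largest possible value, $\varphi_i(x_i,g_i)+g_iH$. It makes at most $H/T_i\le H/\Lambda'\le\delta H$ discounted repairs. The substitutions add at most $MH/(\delta\Lambda')\le\eta M\omega_j$ to each $\sum_iz_{ij}$. Finally suppress all repairs in phase $J$, which costs at most $\eta\Gamma H$ by (4).

*Core machines.* Let $m(t)$ be the expected number of core repairs at time $t$. Cut time into consecutive windows of length $\ell$, and let $\bar m(t)$ be the average of $m$ over the window containing $t$. Put
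$$c_j=\eta+\omega_j^{-1}\sum_tp_j(t)\bar m(t).$$
The sequence $p_j(\cdot)$ is log-concave and bounded by $1$, so its total variation is at most $2$. Therefore
$$\Big|\sum_tp_j(t)\{\bar m(t)-m(t)\}\Big|\le2M\ell\le\eta M\omega_j.$$
The optimal policy makes at most $M$ repairs per period, so the constraints of (15) hold.

Apply Lemma 4 to each window and sum. The terms in $h_i$ telescope, and the core's reward is at most
$$\sum_{i\text{ core}}h_i(x_i)+\sum_t\beta^t\Phi(\bar m(t)+\eta)+O(\eta)\Gamma H.$$
By concavity and $\mathrm E\beta^{\theta_J}\le\eta$, the middle term is at most $\sum_j\omega_j\Phi(c_j)+\eta\Gamma H$. ∎

### 4.4. The policy

Take an optimal solution of (15) and put $\Delta=\lceil\eta H\rceil$. Cut real time into rounds of length $\ell$ and *blocks* of length $L$. Intermediate machines are never repaired.

*The core.* At the start $s$ of each round, make an independent choice. For each $j<J$ with $s-\Delta<t_j\le s$, select the plan attaining $\Phi(c_j)$ with probability $(1-\sqrt\eta)\zeta H/\Delta$. These probabilities sum to at most $1$. With the remaining probability, do nothing.

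A core machine is *released* if it has visited $\{G_i<g_i\}$ since it was last credited with $h_i$, or since time $0$ if it has never been repaired. Execute the chosen plan if all core machines are released, and otherwise only simulate it. In both cases reserve the repairmen it calls for.

*Light machines.* Draw independent $U_i$, uniform on $\{0,\dots,\Delta-1\}$. Shadow the plan of machine $i$, suspending it for $U_i+2L$ periods before its first cycle and for $2L$ periods before each later one. Suppose that its $m$th cycle opens at plan time $t$ in phase $j$. Call this cycle *eligible* if

$$y>0,\qquad |t-t_j|\le\eta^2H,\qquad 2Lm\le\eta^2H.$$

The plan is stationary, so $y$ depends only on $(i,j)$ and is found by solving linear equations.

For an eligible cycle, issue a *request* at real time $U_i+t+2L(m-1)$, independently with probability $1-\sqrt\eta$. Requests issued in one block are served in the next, in order of machine number, by the unreserved repairmen. Served cycles are accepted and all others are declined. A request is served after the preceding cycle has ended and before the simulation resumes, so the shadowing is valid.

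**Lemma 6.** *This policy earns at least $B+Z-O(\sqrt\eta)\Gamma H$.*

*Proof.* We bound the probability that a request goes unserved, and then account for the rewards.

*Congestion.* Consider the block starting at time $s$. Its *demand* is the number of requests from the previous block plus the number of reservations by the core. If the demand is at most $ML$, every request is served. Only phases in

$$\mathcal J=\{j<J:\ s-\Delta-3\eta^2H\le t_j\le s+\eta^2H\}$$

contribute to the demand, and $|\mathcal J|\le(1+O(\eta))\Delta/(\zeta H)$.

By (13), the expected number of eligible cycles of machine $i$ in phase $j$ is at most
$$z_{ij}\beta^{-t_j-\eta^2H}=(1+O(\eta))\,\zeta H z_{ij}/\omega_j.$$
Each produces a request at any given real time with probability at most $(1-\sqrt\eta)/\Delta$. For small $\eta$, the expected demand is therefore at most

$$(1-\sqrt\eta)(1+O(\eta))\,L\,\frac{\zeta H}{\Delta}\sum_{j\in\mathcal J}\Big(\sum_i\frac{z_{ij}}{\omega_j}+c_j\Big)\le(1-\eta)ML .$$

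The demand is a sum of independent terms. Each light machine contributes at most $1$, and each round at most $M\ell$. Its variance is thus at most $M^2\ell L$. By Chebyshev's inequality, the demand from all sources other than machine $i$ reaches $ML$ with probability at most $\ell/(\eta^2L)\le\eta$. Hence, given $U_i$ and the simulation of $i$, each of its requests is served with probability at least $1-\eta$.

*Light machines.* Let $S$ be the first plan time at which a cycle violates the second or third eligibility condition. By (14), the second is ever violated with probability at most $4\eta$. If the third is first violated at time $S'$, the discounted number of repairs is at least $\beta^{S'}\eta^2H/(2L)$. The last constraint of (15) then gives $\mathrm E\beta^{S'}\le2L\delta/\eta^2=2\eta$.

So $\mathrm E\beta^S\le6\eta$, and by (4) the ineligible cycles cost at most $6\eta g_iH$. An eligible cycle is accepted with probability $1-O(\sqrt\eta)$ and delayed by at most $2\eta H$. Using (4) again, machine $i$ earns at least $v_i-O(\sqrt\eta)g_iH$.

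*The core.* A machine is never repaired before it is released. From state $x$, its expected output until release is $h_i(x)+g_iT_i(x,g_i)\ge h_i(x)$. Thus all credits are actually earned, including the initial terms $h_i(x_i)$.

Every round after the first is preceded by $b$ periods without core repairs. By (10) it is executed with probability at least $1-\eta$, independently of the plan selected. For each $j$, at least $\Delta/\ell-2$ such rounds start in $[t_j,t_j+\Delta)$. Plan $j$ therefore earns in total at least

$$(1-O(\sqrt\eta))\,\frac\Delta\ell\cdot\frac{\zeta H}\Delta\cdot\beta^{t_j}\,\ell\Phi(c_j)=(1-O(\sqrt\eta))\,\omega_j\Phi(c_j).$$

Since $\sum_j\omega_j\Phi(c_j)\le\Gamma H$, adding the contributions proves the lemma. ∎

*Proof of Theorem 1.* By Lemmas 5 and 6 and inequality (6), the policy loses at most $O(K\sqrt\eta)V^*$. Choose $\eta$, depending only on $\varepsilon$, so that this is at most $\varepsilon V^*$. Lemmas 2 and 3 transfer the guarantee to the original problem. The program (15) has the required size. The policy stores its solution, counters with $O(\log H)$ bits, and at most $2L$ unread transitions per machine. ∎

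### 4.5. Costs and average rewards

**Corollary 1.** *In the cost model of Remark 1, suppose that the machines are ageing and that $0<\max c_i\le\kappa\min c_i$ for a fixed $\kappa$. Then the minimal cost can be approached within a factor $1+\varepsilon$ in polynomial time.*

*Proof.* The minimal cost is at least $H\sum_i\min c_i$, while $V^*\le(\kappa-1)H\sum_i\min c_i$. Apply Theorem 1 with $\varepsilon/\kappa$. ∎

Machines drawn from GRK's experimental family satisfy this condition with $\kappa=31$.

**Corollary 2.** *Suppose that the machines are ageing for every $\beta$, and that every unrepaired machine has finite expected total output. Then the first assertion of Theorem 1 also holds for long-run average reward.*

*Proof.* Let $A$ be the optimal average reward, which we may suppose positive. Let $Q$ bound the expected total output of the unrepaired system from any state. We may take $Q\le2^{\mathrm{poly}}$. Some pristine machine has expected total output exceeding its repair cost, by a margin of at least $2^{-\mathrm{poly}}$. Repairing it at suitable intervals of length $2^{\mathrm{poly}}$ shows that $A\ge2^{-\mathrm{poly}}$. We can thus choose $\beta$, with polynomially many bits, such that $Q/H\le\varepsilon A$.

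Let $V^\dagger$ be the optimal discounted value when all machines start in an added absorbing state with no output. Adding this state preserves ageing. Average over the limiting law of an average-optimal stationary policy, and shadow that policy with simulated initial segments. This gives $V^\dagger\ge AH-Q$.

Run the policy of Theorem 1 for this initial state, and restart it with probability $1-\beta$ after each period. By the renewal–reward theorem its average reward is at least $(1-\varepsilon)V^\dagger/H\ge(1-\varepsilon)^2A$. ∎

**Remark 2.** Ageing was used only for core machines. The first assertion of Theorem 1 therefore allows arbitrary Markov laws for all machines with $T_i$ above a bound depending only on $\varepsilon$. We leave open whether ageing can be removed altogether with an exponent independent of $\beta$. The function $f$ obtained here is very large, so the theorem settles approximability but does not give a practical algorithm.

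## 5. The index heuristic

### 5.1. The lower bound in Theorem 2

We return to the original problem and compare the heuristic with Whittle's relaxation one price at a time. As the machines never recover, $G=r$.

Fix $v>0$ and consider only machines with $g_i(v)>0$. Write

$$d_i(x)=T_i(x,g_i(v)),\qquad\rho_i=\frac1{d_i(0)},\qquad\rho=\sum_i\rho_i,\qquad Q(v)=\sum_i\rho_i\{H-d_i(x_i)\}.$$

The function $Q$ is nonincreasing. Let $S(v)$ be the expected discounted sum of $1-\rho_id_i(X_i)$ over the heuristic's repairs of these machines, where $X_i$ is the state before repair. Put $V_0=\sum_i\varphi_i(x_i,0)$, summed over all machines.

A repair in a state $x$ with $W(x)>0$ adds to the value of never repairing the amount
$$\varphi(0,0)-\varphi(x,0)-D=\int_0^{g(0)}\{T(0,u)-T(x,u)\}\,du.$$
By (3), a machine charged $\lambda$ per repair earns at most
$$g(\lambda)H+\varphi(x,g(\lambda))=\varphi(x,0)+\int_0^{g(\lambda)}\{H-T(x,u)\}\,du.$$
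In these formulae and in (1), substitute $u=g_i(v)$, so that $du=-\rho_i\,dv$. For the bound on $V^*$, add $\lambda MH$ and minimise over $\lambda$. Writing $V^{\rm ind}$ for the heuristic's value, we obtain

$$V^{\rm ind}=V_0+\int_0^\infty S\,dv,\qquad V^*\le V_0+\int_0^\infty\min\{MH,Q\}\,dv,\qquad V_0\ge\int_0^\infty(\rho H-Q)\,dv. \tag{16}$$

**Lemma 7.** *Let $z=\rho/M>0$ and $\psi(z)=(1-e^{-z})/z$. Then $S(v)\ge\psi(z)Q(v)$.*

*Proof.* Call a machine *sound* if its index is at most $v$, or equivalently if $r_i\ge g_i(v)$. Let $\iota_t$ be the fraction of repairmen not working on unsound machines at time $t$. If $\iota_t>0$, every machine is sound after the repairs at $t$.

The periods in which machine $i$ is sound after repairs fall into *spells*. The initial spell, possibly empty, starts at time $0$. Each later spell starts with a repair in an unsound state. A spell ends when the machine is next found unsound.

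Since $d_i-\beta P_id_i$ is the indicator of soundness, telescoping gives the expected length of a spell. For a later spell, $\rho_i$ times its conditional expected discounted length equals its conditional contribution $\sigma$ to $S(v)$. Its first repair contributes $1$ and, by ageing, its other repairs contribute nonnegative amounts. Hence $\sigma\ge1$.

Write $S(v)=S_0+S_1$, separating initial from later spells. Let $I$ and $E$ be the expected sums of $\beta^t\iota_t$ and $\beta^t$ over all times after the initial spell of $i$, averaged over $i$ with weights $\rho_i/\rho$. Telescoping over the initial spells gives

$$\rho E=Q(v)-S_0. \tag{17}$$

Under the heuristic, the whole system is a finite Markov chain. Give it the reward $\iota_t$, and let $\gamma_t\in[0,1]$ be the Gittins index of its state at time $t$. A later spell beginning at $t$ collects expected discounted $\iota$-reward at most $\gamma_t\sigma/\rho_i$, and $\gamma_t\sigma\le\sigma-(1-\gamma_t)$. Exactly $M(1-\iota_t)$ later spells begin at $t$. The spells of each machine cover all times with $\iota_t>0$. Therefore

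$$\rho I\le S_1-M\,\mathrm E\sum_t\beta^t(1-\iota_t)(1-\gamma_t). \tag{18}$$

The next step is a discounted analogue of the maximal ergodic inequality. For $\alpha\in(0,1)$, let $Y=\sup_\tau\mathrm E\sum_{t<\tau}\beta^t(\iota_t-\alpha)$. Telescoping the optimality equation of this stopping problem gives
$$Y\le\mathrm E\sum_t\beta^t(\iota_t-\alpha)1(\gamma_t\ge\alpha).$$
The end of each initial spell is an admissible $\tau$. Subtracting from the sum over all times yields
$$\mathrm E\sum_t\beta^t(\iota_t-\alpha)1(\gamma_t<\alpha)\le I-\alpha E.$$
Since $\iota_t-\alpha\ge-\alpha(1-\iota_t)$, it follows that
$$\mathrm E\sum_t\beta^t(1-\iota_t)1(\gamma_t<\alpha)\ge E-I/\alpha .$$

Integrate over $\alpha\in(e^{-z},1)$. The expectation in (18) is then at least $(1-e^{-z})E-zI$. As $Mz=\rho$, the terms in $I$ cancel, leaving $S_1\ge\psi(z)\rho E$. The lemma follows from (17), because $S_0\ge0$ and $\psi\le1$. ∎

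Put $\nu=Q/(MH)\in[0,z]$. By (16) and Lemma 7, the bound $V^{\rm ind}\ge(1-1/e)V^*$ follows from

$$(z-\nu)/e+\nu\psi(z)\ge(1-1/e)\min\{1,\nu\}.$$

For $z\le1$ this holds because $\psi(z)\ge1-1/e$. For $z>1$ it suffices, by piecewise linearity, to check $\nu=0$, $1$ and $z$. The first and last cases are immediate. The middle case is $\psi(z)\ge1-z/e$. This holds because $\psi$ is convex, $\psi(1)=1-1/e$ and $\psi'(1)=2/e-1>-1/e$.

### 5.2. Sharpness

Fix $M$ and $\xi>0$. Let $q$ be large and $m=\lfloor eq\rfloor$. For each integer $p\in(q,m]$, take $M$ machines which produce at a constant rate for exactly $p$ periods after a repair and then fail. Let $D=1$, and choose the rate so that a full cycle has worth $1+\xi p/m$. These machines are ageing and never recover. The index is $-1$ while a machine works and $1+\xi p/m$ once it has failed.

Start with every machine failed. At each time $t<m-q$ the heuristic repairs the machines with $p=m-t$. All machines then fail together at time $m$, and the pattern repeats. Hence
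$$\lim_{\beta\uparrow1}\frac{V^{\rm ind}}{MH}\le(1+\xi)\frac{m-q}m\le(1+\xi)(1-1/e).$$

For comparison, give each repairman one machine of each type. Let type $p$ request a repair every $\lceil(1+\xi)p\rceil$ periods, with an independent uniform offset. Use blocks of length $\lfloor\sqrt q\rfloor$, and serve each block's requests in the next block as far as capacity allows.

Since $\sum_p1/p\to1$, the request rate per repairman tends to $1/(1+\xi)$ as $q\to\infty$. By Chebyshev's inequality, the fraction of requests served tends to $1$. For large $q$, successive repairs of a type $p$ machine are at least $p$ periods apart, so each has worth at least $1$. Thus
$$\liminf_{\beta\uparrow1}\frac{V^*}{MH}\ge\frac1{1+\xi}-o(1).$$
Letting $q\to\infty$ and then $\xi\to0$ completes the proof of Theorem 2. ∎
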